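# DIMENSION-DEPENDENT DECAY EXPONENTS OF GENERALIZED PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steps of the proximal point algorithm for a maximal monotone operator with a zero are $o(n^{-1/2})$. In infinite dimensions, for any $a>1/2$, the steps of a single orbit can stay above a multiple of $n^{-a}$ forever. We find the exponent that replaces $1/2$ when the dimension is limited. Put
$$a_m=\min_{p\ge 1}\frac{p^m+2}{2(p^{m-1}+1)}>\frac12 .$$
Suppose that the space has dimension at most $2m+1$, or that the operator comes from a saddle function with $m$ dual variables and any Hilbert space of primal variables. Then, for every $a<a_m$, the steps are at most $n^{-a}$ on a set of indices of upper density one. This holds for constant regularization and relaxation parameters and square-summable relative errors. For $m\ge5$ and $a_m<a\le1$ we construct a saddle function on $\mathbb R^{m+1}\times\mathbb R^m$ with an orbit whose steps have exact order $n^{-a}$. Thus $a_m$ is the exact critical exponent for $m\ge5$ dual variables and in every odd dimension $2m+1\ge11$. In dimension $d$ the critical exponent is $\frac12+(1+o(1))\frac{\log d}{d}$. No exponent above $1/2$ can be guaranteed for all large $n$, even in $\mathbb R^3$.

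**Key Words and Phrases:** Maximal monotone operator, proximal point algorithm, averaged mapping, saddle function, relative error, rate of asymptotic regularity.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15, 90C47.

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $H$, and assume that $T$ has a zero. For $c>0$ write $J_c=(I+cT)^{-1}$. The proximal point algorithm [17] looks for a zero of $T$ by iterating $J_c$. Gol'shtein and Tret'yakov [10] and Eckstein and Bertsekas [9] added a relaxation parameter $\alpha\in(0,2)$. With errors $e_n$, their generalized algorithm takes the form
$$u_n=J_c(x_n+e_n),\qquad x_{n+1}=(1-\alpha)x_n+\alpha u_n,\qquad n\ge0. \tag{1.1}$$
We control the errors by the criterion of Han and He [12], which weakens Rockafellar's summable relative criterion:
$$\|e_n\|\le\eta_n\|u_n-x_n\|,\qquad \sum_{n=0}^\infty\eta_n^2<\infty. \tag{1.2}$$

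Ceng and Ho [3] combined the resolvent with a nonexpansive mapping $A$ and a strongly monotone mapping $F$ in the hybrid algorithm
$$\begin{cases}x_{n+1}=(1-\alpha_n)x_n+\alpha_nJ_c(y_n)+e_n,\\ y_n=(1-\beta_n)x_n+\beta_n(Ax_n-\lambda_n\mu F(Ax_n)).\end{cases} \tag{1.3}$$
Their analysis turns on the relation $\|x_{n+1}-x_n\|\to0$. The same quantity sets the error allowance in (1.2) and is the usual stopping test. As they recall, the convergence results of [10] and [12] were obtained in finite dimensions. We ask what finite dimension contributes to the decay of this quantity.

Brézis and Lions [2] proved the bound $O(n^{-1/2})$ for the steps of the proximal point algorithm. It improves to $o(n^{-1/2})$; see [8], and [5] for a recent treatment with errors. The exponent $1/2$ is known to be sharp in two senses.

- Gu and Yang [11] found the worst case for a prescribed $n$. It is attained by a planar rotation whose angle depends on $n$. Each such orbit converges linearly.
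- For every $a>1/2$, Davis and Yin [8] constructed one orbit whose steps are bounded below by a multiple of $n^{-a}$ for all $n$. Their operator acts on $\ell^2$ and is a direct sum of infinitely many planar rotations.

Faster decay is known under further hypotheses, such as Hölder regularity [1]. Proximal sequences for convex functions with minimizers on $\mathbb R^d$ even have finite length [7]. These results leave open how slow a single orbit of a general monotone operator on $\mathbb R^d$ can remain.

Fix $\alpha\in(0,2)$ and $c>0$. The *critical exponent* of a class of maximal monotone operators with zeros is the supremum of the numbers $a$ such that
$$\liminf_{n\to\infty}n^a\|x_{n+1}-x_n\|=0$$
for every operator in the class and every sequence satisfying (1.1)–(1.2). For $H=\ell^2$ it is $1/2$. Let $\mathcal E_d$ be the critical exponent for operators on $\mathbb R^d$. Let $\mathcal E'_m$ be the critical exponent for operators of saddle functions on $X\times\mathbb R^m$, where $X$ ranges over all real Hilbert spaces. Put
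$$a_m=\min_{p\ge1}\frac{p^m+2}{2(p^{m-1}+1)},\qquad m\ge1. \tag{1.4}$$
We prove that
$$\mathcal E_{2m+1}=\mathcal E'_m=a_m\qquad\text{for every }m\ge5, \tag{1.5}$$
and that both critical exponents are at least $a_m$ for every $m\ge1$. For example,
$$a_1=a_2=a_3=\tfrac34,\qquad a_5\approx0.7294,\qquad a_{10}\approx0.6649,\qquad a_{50}\approx0.5503.$$
The decay estimate also applies to every averaged mapping on $\mathbb R^d$ with a fixed point. The lower limit in the definition is necessary: with an upper limit, the exponent is already $1/2$ in $\mathbb R^3$.

The idea is as follows. A bounded orbit whose steps are much longer than $1/n$ must keep turning. It has little energy to dissipate, so the turning is close to a rigid rotation. This is a quantitative form of the fact that contraction semigroups act isometrically on their limit sets [6]. A rotation of period $\tau$ is damped after about $\tau^2$ steps, and rotations of very different periods need different planes unless their amplitudes are small. A slow orbit must therefore fit infinitely many rotations into $m$ planes, and $a_m$ is the value of this scheduling problem. To attain it we use rotations, as in [8], but we reuse their planes. A nonlinear resonance lets two existing rotations drive the growth of each new one.

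We use the following notation:

- $C$ is a positive constant that may change from line to line.
- $f_n\asymp g_n$ means $C^{-1}g_n\le f_n\le Cg_n$ for all $n\ge1$.
- $u^X$ and $u^Y$ are the components of $u\in X\times Y$.

## 2. Preliminaries

Let $X,Y$ be real Hilbert spaces and let $L:X\times Y\to[-\infty,\infty]$ be convex–concave. We write $v\in T_Lu$ if $L(u)$ is finite and, for all $x\in X$ and $y\in Y$,
$$L(x,u^Y)\ge L(u)+\langle v^X,x-u^X\rangle,\qquad L(u^X,y)\le L(u)-\langle v^Y,y-u^Y\rangle .$$
The operator $T_L$ is maximal monotone when $L$ is closed and proper, in particular when $L$ is finite and continuous [16].

For sequences $u_n,v_n\in H$ put
$$S(n,l)=\langle u_n-u_l,v_n-v_l\rangle .$$
If $H=X\times Y$ and real numbers $L_n$ are given, put also
$$G(n,l)=L_l-L_n-\langle v_n^X,u_l^X-u_n^X\rangle-\langle v_l^Y,u_n^Y-u_l^Y\rangle. \tag{2.1}$$
Then $G(n,l)+G(l,n)=S(n,l)$. The first lemma is a convex–concave interpolation statement (compare [14]). We include a proof for infinite sequences.

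**Lemma 2.1.** *(i) If $v_n\in T_Lu_n$ and $L_n=L(u_n)$ for all $n$, then $0\le G(n,l)\le S(n,l)$.*

*(ii) If $\{u_n\},\{v_n\},\{L_n\}$ are bounded and $G(n,l)\ge0$ for all $n,l$, then $v_n\in T_Lu_n$ for all $n$, for some Lipschitz convex–concave function $L:X\times Y\to\mathbb R$.*

**Proof.** Put $f_n(x)=L_n+\langle v_n^X,x-u_n^X\rangle$ and $g_l(y)=L_l-\langle v_l^Y,y-u_l^Y\rangle$. Then $G(n,l)=g_l(u_n^Y)-f_n(u_l^X)$. In (i) we have $f_n(u_l^X)\le L(u_l^X,u_n^Y)\le g_l(u_n^Y)$. Thus $G\ge0$, and hence $G\le S$.

For (ii), take $R\ge\sup_n\|v_n\|$ and define
$$L(x,y)=\sup_\pi\Big\{\sum_n\pi_nf_n(x)-R\Big\|y-\sum_n\pi_nu_n^Y\Big\|\Big\},$$
where $\pi$ ranges over the finitely supported probability vectors. This function is finite, Lipschitz and convex in $x$. It is concave in $y$ because the expression in braces is jointly concave in $(\pi,y)$. Clearly $L(x,u_n^Y)\ge f_n(x)$. Since $g_l$ is affine and $R$-Lipschitz, $G\ge0$ gives $L(u_l^X,y)\le g_l(y)$. Hence $L(u_n)=L_n$ and $v_n\in T_Lu_n$. □

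**Lemma 2.2.** *(i) We have $1/2<a_m\le3/4$, and*
$$a_m=\frac12+\frac{1+\log m}{2m}+O\Big(\frac{\log^2m}{m^2}\Big)\qquad(m\to\infty).$$

*(ii) If $m\ge5$ and $a>a_m$, there is $p>1$ such that*
$$p^{m-1}\Big(a-\frac p2\Big)>\max\Big\{1-a,\ p\Big(a-\frac12\Big)\Big\}. \tag{2.2}$$

**Proof.** The quotient in (1.4) equals $3/4$ at $p=1$, and its derivative has the sign of $p^m+mp-2(m-1)$. So $a_m=3/4$ for $m\le3$. For $m\ge4$ the minimizer $p_m>1$ satisfies
$$p_m^m+mp_m=2(m-1),\qquad a_m=\frac{mp_m}{2(m-1)}. \tag{2.3}$$
From $p_m^m\le m$ we get $p_m-1=O(m^{-1}\log m)$, and then $p_m^m=m-O(\log m)$. This gives (i).

For $p=p_m$ and $a=a_m$, the left side of (2.2) equals $1-a$. It increases with $a$ faster than either term on the right. It therefore suffices to prove $1-a_m\ge p_m(a_m-\frac12)$. By (2.3), this means
$$mp_m^2+p_m\le2(m-1).$$
Since $1.168^5+5\cdot1.168>8$, we have $p_5<1.168$, and $5\cdot1.168^2+1.168<8$. For $m\ge6$ we have $1.21^m>0.79m-2$: check $m=6,7$ and use $0.21\cdot1.21^7>0.79$. Hence $p_m<1.21$. Finally, $1.21^2m+1.21\le2(m-1)$ for $m\ge6$. □

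In the next two lemmas, $\{x_n\}$ satisfies (1.1)–(1.2). Replacing $T$ by $cT$ and translating, we assume that $c=1$ and $0\in T0$. Put
$$r_n=x_n-u_n,\qquad v_n=r_n+e_n\in Tu_n .$$
Then $x_{n+1}=x_n-\alpha r_n$ and $S(n,l)\ge0$. For large $n$ we have $\frac12\|r_n\|\le\|v_n\|\le2\|r_n\|$. Constants may depend on the sequence.

**Lemma 2.3.** *The partial sums of $\sum v_n$ are bounded, and*
$$\sum_{n\ge0}S(n,n+h)\le C\qquad\text{for all }h\ge0. \tag{2.4}$$
*For all large $n$ and all integers $\tau\ge1$,*
$$\sup_{l\ge n}\|v_l\|\le2\|v_n\|,\qquad\sum_{l\ge n}\|v_{l+1}-v_l\|^2\le C\|v_n\|^2, \tag{2.5}$$
$$\Big\|u_{n+\tau}-u_n+\alpha\sum_{l=n}^{n+\tau-1}v_l\Big\|\le C\sqrt\tau\,\|v_n\|. \tag{2.6}$$

**Proof.** We have
$$\|x_{n+1}\|^2=\|x_n\|^2-2\alpha\langle r_n,u_n\rangle-\alpha(2-\alpha)\|r_n\|^2$$
and $-\langle r_n,u_n\rangle\le\langle e_n,u_n\rangle\le\eta_n\|r_n\|(\|x_n\|+\|r_n\|)$. As in [12], Young's inequality gives, for large $n$,
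$$\|x_{n+1}\|^2\le(1+C\eta_n^2)\|x_n\|^2-\tfrac12\alpha(2-\alpha)\|r_n\|^2 .$$
So $\{x_n\}$ and $\{u_n\}$ are bounded and $\sum\|r_n\|^2<\infty$. Consequently $\sum\|e_n\|<\infty$, and the partial sums of $\sum v_n$ are bounded. The same expansion for $x_{n+1}-x_{l+1}$ gives
$$2\alpha S(n,l)\le\|x_n-x_l\|^2-\|x_{n+1}-x_{l+1}\|^2+C(\|e_n\|+\|e_l\|).$$
Summing along a diagonal proves (2.4).

Next,
$$u_{n+1}-u_n=-\alpha v_n-(v_{n+1}-v_n)+e_{n+1}+(\alpha-1)e_n .$$
Thus $S(n,n+1)\ge0$ implies
$$\alpha(\|v_{n+1}\|^2-\|v_n\|^2)+(2-\alpha)\|v_{n+1}-v_n\|^2\le2(\|e_n\|+\|e_{n+1}\|)\|v_{n+1}-v_n\|.$$
For large $n$ it follows that
$$\alpha(\|v_{n+1}\|^2-\|v_n\|^2)+\tfrac{2-\alpha}2\|v_{n+1}-v_n\|^2\le C(\eta_n^2\|v_n\|^2+\eta_{n+1}^2\|v_{n+1}\|^2).$$
Iterating this inequality gives the first part of (2.5), and summing it then gives the second. The vector in (2.6) equals $r_n-r_{n+\tau}+\alpha\sum_{l=n}^{n+\tau-1}e_l$. So (2.6) follows from (1.2), (2.5) and the Cauchy–Schwarz inequality. □

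The following lemma finds the time scale $\tau$ on which a slow orbit turns.

**Lemma 2.4.** *Let $1/2<a<1$. Suppose that the integer $M$ is large and that $\|v_n\|\ge n^{-a}$ for $M\le n<2M$. Then there are $\Delta\ge M^{-a}/4$, integers $0\le j<\tau$, and a set $E$ of integers in $[M,2M)$ such that*
$$\frac{\sqrt M}{C\log^2M}\le\tau\le CM^a,\qquad |E|\ge\frac M{C\log^4M},$$
*and the following holds. For each $n\in E$, the vectors*
$$\begin{aligned}\xi^1&=\frac{u_{n+j+\tau}-u_{n+j}}{\tau\Delta},&\zeta^1&=\frac{v_{n+j+\tau}-v_{n+j}}\Delta,\\ \xi^2&=\frac{u_{n+2\tau}-2u_{n+\tau}+u_n}{\tau\Delta},&\zeta^2&=\frac{v_{n+2\tau}-2v_{n+\tau}+v_n}\Delta\end{aligned}$$
*have norms at most $C$ and satisfy $|\langle\zeta^1,\xi^2\rangle|\ge1/(C\log^2M)$.*

**Proof.** Let $\bar v_\tau(n)=\tau^{-1}\sum_{l=n}^{n+\tau-1}v_l$. Then $\bar v_1(n)=v_n$, $\|\bar v_\tau(n)\|\le C/\tau$, and
$$\bar v_{2\tau}(n)-\bar v_\tau(n)=\tfrac12b_\tau(n),\qquad b_\tau(n):=\frac1\tau\sum_{j=0}^{\tau-1}(v_{n+j+\tau}-v_{n+j}).$$
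Telescope over $\tau=1,2,4,\dots$ until $C/\tau\le\|v_n\|/2$. For each $n\in[M,2M)$ this yields a power of two $\tau\le CM^a$ with $\|b_\tau(n)\|\ge\|v_n\|/(C\log M)$.

There are $O(\log M)$ choices for $\tau$, and $O(\log M)$ dyadic ranges for $\|v_n\|$. Hence there is a set $E_0$ with $|E_0|\ge M/(C\log^2M)$ on which $\tau$ is constant and $\Delta\le\|v_n\|<2\Delta$, for one $\Delta\ge M^{-a}/4$. Since $\|b_\tau(n)\|\le\sum_{l=n}^{n+2\tau-1}\|v_{l+1}-v_l\|$, (2.5) at the index $\min E_0$ gives
$$\frac{|E_0|\Delta^2}{C\log^2M}\le\sum_{n\in E_0}\|b_\tau(n)\|^2\le C\tau^2\Delta^2 .$$
This proves the lower bound on $\tau$.

By (2.5) and (2.6), the four vectors are bounded for all $n\in E_0$ and $0\le j<\tau$, and
$$\xi^2=-\alpha b_\tau(n)/\Delta+O(\tau^{-1/2}).$$
The average of $\zeta^1$ over $j$ is $b_\tau(n)/\Delta$. So the average of $-\langle\zeta^1,\xi^2\rangle$ over $j$ and $n\in E_0$ is at least $1/(C\log^2M)$. Fix a $j$ for which the average over $n$ is at least this large. The terms are bounded, so a proportion at least $1/(C\log^2M)$ of them exceed half of this lower bound. Their indices form $E$. □

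The last lemma solves the scheduling problem. Given $a$, call two points $(t,w),(t',w')\in\mathbb R^2$ *separated* if
$$w\ne w'\qquad\text{and}\qquad\max\{w,w'\}+\min\{t,t'\}>a(t+t'). \tag{2.7}$$

**Lemma 2.5.** *Let $m\ge1$ and $1/2<a<a_m$. There is $K=K(a,m)>1$ such that every compact set*
$$\Sigma\subset\{(t,w):1\le t\le K,\ t/2\le w\le at\}$$
*whose projection on the $t$-axis is $[1,K]$ contains $m+1$ pairwise separated points.*

**Proof.** By (1.4), $p^{m-1}(a-p/2)<1-a$ for all $p\ge1$. By compactness there is $\mu>m-1$ with
$$a-p/2\le(1-a)p^{-\mu}\qquad(1\le p\le2a). \tag{2.8}$$
Let $K$ be large, and suppose that $\Sigma$ has no $m+1$ pairwise separated points.

On $\Sigma$ we have $w+t\ge3t/2>2at$. Thus sufficiently close points of $\Sigma$ with different $w$ are separated. By compactness, $w$ takes only finitely many values on $\Sigma$.

Put $t_0=1$. Given $t_i$, let $w_i=\max\{w:(t_i,w)\in\Sigma\}$. If $2w_i<K$, let
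$$t_{i+1}=\min\{t:(t,w)\in\Sigma\text{ for some }w>w_i\}.$$
Every $t\in(2w_i,K]$ belongs to this compact set, so $t_{i+1}\le2w_i\le2at_i$. By induction, the $t_i$ and $w_i$ strictly increase, and every point of $\Sigma$ with $t<t_i$ has $w<w_i$. The construction stops at an index $r$ with $t_r\ge K/(2a)$.

For $i<r$ put $p_i=t_{i+1}/t_i\in(1,2a]$. For those $i<r$ with $t_i\ge(2a)^\mu$, consider the interval
$$I_i=(p_i^{-\mu}t_i,\ t_i)\subset[1,K].$$
If $(t,w)\in\Sigma$ and $t\in I_i$, then $w<w_i$, and (2.8) gives
$$(1-a)t>(a-p_i/2)t_i\ge at_i-w_i .$$
So $(t,w)$ is separated from $(t_i,w_i)$.

Suppose that a number $t$ lies in $m$ of the intervals. If $I_i$ and $I_k$ are two of them and $i<k$, then $t_i\in I_k$. So the $m$ points $(t_i,w_i)$, together with a point of $\Sigma$ above $t$, are pairwise separated. This was excluded. Thus no number lies in more than $m-1$ of the intervals, and integration against $dt/t$ gives
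$$(m-1)\log K\ge\mu\sum\log p_i\ge\mu\big(\log K-(\mu+2)\log(2a)\big),$$
where the sum is over the indices of the intervals. Since $\mu>m-1$, this is false for large $K$. □

## 3. Main results

We begin with the decay estimate.

**Theorem 3.1.** *Let $m\ge1$ and let $T$ be a maximal monotone operator on $H$ with a zero. Assume one of the following:*

*(A) $\dim H\le2m+1$;*

*(B) $H=X\times Y$ with $\dim Y\le m$, and $T=T_L$ for a convex–concave function $L$.*

*Let $\alpha\in(0,2)$ and $c>0$, and let $\{x_n\}$ satisfy (1.1)–(1.2). For every $a<a_m$ there are $K'>1$ and $\delta>0$, depending only on $a$ and $m$, with the following property. For all sufficiently large $N$ there is $n\in[N,N^{K'}]$ such that*
$$\|x_{l+1}-x_l\|\le l^{-a}\qquad\text{for all }l\in[n,n^{1+\delta}].$$
*In particular, this inequality holds on a set of indices of upper density one, and $\liminf_n n^a\|x_{n+1}-x_n\|=0$ for every $a<a_m$.*

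**Proof.** We use the normalization of Section 2. Let $1/2<a<a_m$ and take $K$ from Lemma 2.5. We claim that for all large $N$ some $n\in[N,N^{K+1}]$ satisfies $\|v_n\|<n^{-a}$. The theorem follows by applying the claim to a larger exponent $a'<a_m$, choosing $\delta$ with $(1+\delta)a<a'$, and using (2.5).

Suppose that the claim fails along a sequence $N\to\infty$. For each $t\in[1,K]$ apply Lemma 2.4 with $M=\lceil N^t\rceil$, and put $w_N(t)=\log\tau/\log N$. Uniformly in $t$,
$$t/2-o(1)\le w_N(t)\le at+o(1).$$
Along a subsequence, the closures of the graphs of $w_N$ converge in the Hausdorff metric to a set $\Sigma$ as in Lemma 2.5. Take pairwise separated points $(t_i,w_i)\in\Sigma$, $0\le i\le m$, ordered so that $w_0<\dots<w_m$. For each $N$ in the subsequence we then have data $M_i,\tau_i,j_i,\Delta_i,E_i$ from Lemma 2.4 with
$$M_i=N^{t_i+o(1)},\qquad\tau_i=N^{w_i+o(1)},\qquad\Delta_i\ge N^{-at_i-o(1)}.$$

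Choose $n_i\in E_i$ uniformly and independently. The vectors of Lemma 2.4 involve the indices $n_i+h$ with $h\in\{0,\tau_i,2\tau_i,j_i,j_i+\tau_i\}$. Let $h$ and $h'$ be such shifts for $i$ and $k$.

If $i=k$, the pairs $(n_i+h,n_i+h')$ lie on one diagonal. By (2.4), the expectation of $S(n_i+h,n_i+h')$ is at most $C/|E_i|$. If $i\ne k$, the pairs $(n_i+h,n_k+h')$ lie on at most $M_i+M_k$ diagonals, and the expectation is at most $C(M_i+M_k)/(|E_i||E_k|)$. Since $S\ge0$, Markov's inequality lets us fix the $n_i$ so that, for all $i,k,h,h'$,
$$S(n_i+h,n_k+h')\le N^{-\min\{t_i,t_k\}+o(1)}. \tag{3.1}$$

Consider finite sums $(\xi,\zeta)=\sum b_n(u_n,v_n)$ and $(\xi',\zeta')=\sum b'_l(u_l,v_l)$ with $\sum b_n=\sum b'_l=0$. Terms depending on only one index cancel, so
$$\langle\zeta,\xi'\rangle+\langle\zeta',\xi\rangle=-\sum_{n,l}b_nb'_lS(n,l). \tag{3.2}$$
In case (B) we also have
$$\langle\zeta^X,\xi'^X\rangle+\langle\zeta'^Y,\xi^Y\rangle=-\sum_{n,l}b_nb'_lG(n,l). \tag{3.3}$$

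Let $(\xi_i,\zeta_i)$ denote either of the two pairs $(\xi_i^1,\zeta_i^1)$ and $(\xi_i^2,\zeta_i^2)$ attached to $n_i$. By (3.1), (3.2) and (2.7), there is $\kappa>0$ such that, for large $N$,
$$|\tau_k\langle\zeta_i,\xi_k\rangle+\tau_i\langle\zeta_k,\xi_i\rangle|\le N^{a(t_i+t_k)-\min\{t_i,t_k\}+o(1)}\le N^{-\kappa}\max\{\tau_i,\tau_k\}. \tag{3.4}$$
This also holds for $i=k$, with any choice of the two pairs, because $w_i+t_i>2at_i$. Decreasing $\kappa$, we may assume that $\tau_i\le N^{-\kappa}\tau_k$ for $i<k$.

*Case (A).* Consider the matrix $(\langle\zeta_i^r,\xi_k^s\rangle)$, where $0\le i,k\le m$ and $r,s\in\{1,2\}$. It has order $2m+2$ and bounded entries. By (3.4), its blocks with $i<k$ are $O(N^{-\kappa})$. Its $i$th diagonal block is
$$\begin{pmatrix}0&\beta_i\\-\beta_i&0\end{pmatrix}+O(N^{-\kappa}),\qquad \beta_i=\langle\zeta_i^1,\xi_i^2\rangle,\qquad|\beta_i|\ge\frac1{C\log^2N}.$$
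Its determinant is therefore $\prod_i\beta_i^2+O(N^{-\kappa})$, which is nonzero for large $N$. Hence $\dim H\ge2m+2$, a contradiction.

*Case (B).* By (3.3) and Lemma 2.1(i), the argument for (3.4) gives
$$|\tau_k\langle\zeta_i^Y,\xi_k^Y\rangle+\tau_i\langle\zeta_k^X,\xi_i^X\rangle|\le N^{-\kappa}\max\{\tau_i,\tau_k\}.$$
For $i<k$ it follows that $\langle\zeta_i^Y,\xi_k^Y\rangle=O(N^{-\kappa})$. For $i=k$ it follows that
$$\beta_i=\langle(\zeta_i^1)^Y,(\xi_i^2)^Y\rangle-\langle(\zeta_i^2)^Y,(\xi_i^1)^Y\rangle+O(N^{-\kappa}).$$
One of these two inner products has modulus at least $1/(C\log^2N)$. Denote it by $\langle y_i,y'_i\rangle$. The matrix $(\langle y_i,y'_k\rangle)_{0\le i,k\le m}$ has bounded entries, and those above the diagonal are $O(N^{-\kappa})$. So it is nonsingular for large $N$. Hence $\dim Y\ge m+1$, again a contradiction. □

**Corollary 3.1.** *Let $d\le2m+1$, let $V:\mathbb R^d\to\mathbb R^d$ be nonexpansive with a fixed point, and let $\theta\in(0,1)$. Then the conclusion of Theorem 3.1 holds for $x_{n+1}=(1-\theta)x_n+\theta Vx_n$. In particular, it holds for (1.3) on $\mathbb R^d$ if $\alpha_n\equiv\theta$, $\beta_n\equiv\beta\in[0,1]$, $\lambda_n\equiv0$, $e_n\equiv0$ and $\mathrm{Fix}(A)\cap T^{-1}(0)\ne\emptyset$.*

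**Proof.** By [15], $(I+V)/2$ is the resolvent of a maximal monotone operator whose zeros are the fixed points of $V$. The iteration is (1.1) for this operator with $\alpha=2\theta$. For (1.3), take $V=J_c\circ((1-\beta)I+\beta A)$. □

We now construct slow orbits in $\mathbb C^m\times\mathbb R$. The real parts and the last coordinate form $X=\mathbb R^{m+1}$, and the imaginary parts form $Y=\mathbb R^m$. At time $s$, the $j$th complex coordinate will rotate with frequency $\omega_j(s)$ and amplitude comparable to $A_j(s)$.

Fix $\gamma\in(0,1/4)$. Let $A_j,\omega_j$, $1\le j\le m$, be smooth positive functions on $[N,\infty)$. Put $\phi_j=\log A_j$ and $I(s)=[s/2,2s]\cap[N,\infty)$. Call $j$ *steady at $s$* if $\omega_j$ is constant on $I(s)$. Call it *damped at $s$* if it is steady and $\phi_j'(s)\le-\gamma/s$. We impose the following conditions for all $j$ and all $s\ge N$.

(H1) $A_j(s)\le C_0s^{-2\gamma}$, $\omega_j(s)\le\varepsilon s^{-1/2}$, $|\omega_j'(s)|\le1$, and $|\phi_j^{(r)}(s)|\le C_0s^{-r}\log s$ for $r=1,2,3$.

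(H2) If $j$ is not steady at $s$, then $A_j\le C_0s^{-3}$ on $I(s)$.

(H3) $|\omega_j(s)-\omega_j(s')|A_j(s)A_j(s')\le C_0s^{-1-4\gamma}$ for all $s'\ge s$.

(H4) If $j$ is steady but not damped at $s$, then for all integers $h$,
$$A_j(s)|1-e^{ih\omega_j(s)}|\le C_0s^{-\gamma}\sum_{k\text{ damped at }s}A_k(s)|1-e^{ih\omega_k(s)}| .$$

**Proposition 3.1.** *Let $\alpha\in(0,2)$ and $c>0$. There is $\varepsilon=\varepsilon(\alpha,\gamma)\in(0,1)$ with the following property. Suppose that (H1)–(H4) hold and that $N$ is sufficiently large in terms of $\alpha,\gamma,m,C_0$. Then there are a Lipschitz convex–concave function $L$ on $\mathbb R^{m+1}\times\mathbb R^m$ with $0\in T_L0$, a sequence satisfying (1.1) for $T_L$ with $e_n\equiv0$, and numbers $s_n$ with $s_0=N$ and $\frac12\le s_{n+1}-s_n\le2$, such that*
$$C^{-1}\max_j\omega_j(s_n)A_j(s_n)\le\|x_{n+1}-x_n\|\le C\max_j\omega_j(s_n)A_j(s_n)+\frac C{s_n}. \tag{3.5}$$

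**Proof.** Constants in this proof do not depend on $N$. Put $\lambda=1/\alpha$. It suffices to obtain
$$x_n=u_n+\lambda v_n,\qquad x_{n+1}=x_n-v_n,\qquad v_n\in T_Lu_n, \tag{3.6}$$
because (1.1) then holds after $L$ is multiplied by $\lambda/c$.

*Step 1: the orbit.* Define
$$\Phi(z)=\frac{1-e^{-z}}{1-\lambda(1-e^{-z})},\qquad\mu_j(s)=\Phi\big(-\phi_j'(s)-i\omega_j(s)\big).$$
The function $\Phi$ is analytic near $0$ and $\Phi(z)=z+O(z^2)$. Thus
$$\mu_j(s)=-i\omega_j(s)+O(s^{-1}\log s). \tag{3.7}$$
We choose $\varepsilon$ so small that $\operatorname{Re}\mu_j(s)\ge\gamma/(2s)$ whenever $j$ is damped at $s$ and $N$ is large. If $j$ is steady at $s$, then
$$s|\mu_j'|+s^2|\mu_j''|\le Cs^{-1}\log s\quad\text{on }I(s). \tag{3.8}$$
Otherwise we still have $|\mu_j'|\le C$. In both cases, (H1) and (H2) give
$$|\mu_j'(s)|A_j(s)^2\le Cs^{-2-4\gamma}\log s. \tag{3.9}$$

The last coordinate serves as a clock, through $t=s^{-\gamma}$. Put $\tilde\mu_j(t)=\mu_j(t^{-1/\gamma})$ and
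$$\Psi(t)=\frac{\gamma^2}{2\gamma+1}t^{2+1/\gamma},\qquad\Lambda(U,t)=\Psi(t)+\frac12\sum_j\operatorname{Re}\big(\tilde\mu_j(t)U_j^2\big).$$
The function $\Lambda$ need not be convex–concave. We use only its values and derivatives along the orbit. For $Z\in\mathbb C^m$, let $D(s,Z)$ be the value of $\partial_t\Lambda$ at $t=s^{-\gamma}$ and $U_j=Z_j/(1+\lambda\mu_j(s))$. By (3.9),
$$D(s,Z)=\gamma s^{-1-\gamma}\big(1+O(s^{-\gamma})\big)\qquad\text{if }|Z_j|\le3A_j(s)\text{ for all }j. \tag{3.10}$$

Start with $s_0=N$ and $Z_{j,0}=A_j(N)$. Define recursively
$$Z_{j,n+1}=e^{\phi_j'(s_n)+i\omega_j(s_n)}Z_{j,n}, \tag{3.11}$$
$$s_{n+1}^{-\gamma}+\lambda D(s_{n+1},Z_{n+1})=s_n^{-\gamma}+(\lambda-1)D(s_n,Z_n). \tag{3.12}$$
We show by induction that this is possible with $\big|\log|Z_{j,n}|-\phi_j(s_n)\big|\le1$.

Assume this bound up to $n$. Then $|Z_{j,n+1}|\le3A_j(s)$ for $s\in[s_n+\frac12,s_n+2]$. With $s$ in place of $s_{n+1}$, the left side of (3.12) minus the right side equals
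$$\gamma s_n^{-1-\gamma}\big(1-(s-s_n)+O(s_n^{-\gamma})\big).$$
The intermediate value theorem gives a solution in this interval, and $s_{n+1}=s_n+1+O(s_n^{-\gamma})$. The quantity $\log|Z_{j,n}|-\phi_j(s_n)$ therefore changes by $O(s_n^{-1-\gamma}\log s_n)$ in this step. Since $s_n\ge N+n/2$, these changes total less than $1$ for large $N$. This completes the induction.

Write $t_n=s_n^{-\gamma}$ and $U_{j,n}=Z_{j,n}/(1+\lambda\mu_j(s_n))$, so that $|U_{j,n}|$ is comparable to $A_j(s_n)$. Set
$$u_n=\big((U_{j,n})_j,\,t_n\big),\qquad v_n=\big((\mu_j(s_n)U_{j,n})_j,\,D(s_n,Z_n)\big),\qquad L_n=\Lambda(u_n),$$
and $x_n=u_n+\lambda v_n$. Since $1-\Phi(z)/(1+\lambda\Phi(z))=e^{-z}$, equations (3.11)–(3.12) say that $x_{n+1}=x_n-v_n$. Estimate (3.5) follows from (H1), (3.10) and the comparability of $|\Phi(z)|$ and $|z|$.

The sequences $u_n$, $v_n$, $L_n$ tend to zero. By Lemma 2.1(ii), and because $T_L$ has closed graph, it remains only to prove $G(n,l)\ge0$ for $n\ne l$.

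*Step 2: a formula for $G$.* Substitution in (2.1) gives $2G(n,l)=2B+\sum_jG_j$, where
$$B=\Psi(t_l)-\Psi(t_n)-\Psi'(t_n)(t_l-t_n)\ge C^{-1}\max\{t_n,t_l\}^{1/\gamma}(t_l-t_n)^2 \tag{3.13}$$
and
$$\begin{aligned}G_j={}&(\operatorname{Re}\mu_n)|U_l-U_n|^2+\operatorname{Re}\big[(\mu_l-\mu_n)U_l(U_n+\overline{U_l}-\overline{U_n})\big]\\&-(t_l-t_n)\operatorname{Re}\big[\tilde\mu'(t_n)U_n^2\big].\end{aligned} \tag{3.14}$$
Here we omit the index $j$ and write $\mu_n=\mu_j(s_n)$.

*Step 3: distant times.* Suppose that $s_l/s_n\notin[\frac12,2]$, and let $s=\min\{s_n,s_l\}$. Then $B\ge C^{-1}s^{-1-2\gamma}$.

By (3.9), the last term of (3.14) is $O(s^{-1-4\gamma}\log s)$. By (3.7) and (H1), replacing $\mu$ by $-i\omega$ in the first two terms causes an error of the same order. After this replacement their sum has modulus at most $2|\omega_j(s_l)-\omega_j(s_n)||U_l||U_n|$, which is $O(s^{-1-4\gamma})$ by (H3). Hence $G(n,l)>0$ for large $N$.

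*Step 4: nearby times.* Suppose that $s_l/s_n\in[\frac12,2]$. Put
$$s=s_n,\qquad h=l-n,\qquad\theta=\frac{|s_l-s_n|}s,\qquad R=\theta^2s^{-1-4\gamma}\log^3s .$$
Then $1\le|h|\le2\theta s$ and $B\ge C^{-1}\theta^2s^{-1-2\gamma}$. It suffices to prove $\sum_jG_j\ge-CR$.

If $j$ is not steady at $s$, then (H2) gives $|G_j|\le Cs^{-5}\le CR$.

Let $j$ be steady at $s$. By (3.8) and Taylor's formula,
$$|\mu_l-\mu_n|\le C\theta\frac{\log s}s,\qquad|\mu_l-\mu_n-(t_l-t_n)\tilde\mu'(t_n)|\le C\theta^2\frac{\log s}s .$$
Also,
$$|U_l(U_n+\overline{U_l}-\overline{U_n})-U_n^2|\le(|U_n|+|U_l|)|U_l-U_n|\le Cs^{-2\gamma}|U_l-U_n| .$$
Young's inequality now yields
$$G_j\ge\Big(\operatorname{Re}\mu_n-\frac\gamma{4s}\Big)|U_l-U_n|^2-CR. \tag{3.15}$$

By (3.11) and (3.8), each step between the indices $n$ and $l$ multiplies $U$ by $e^{i\omega_j(s)}(1+O(s^{-1}\log s))$. Summing the deviations gives
$$|U_l-e^{ih\omega_j(s)}U_n|\le C\theta s^{-2\gamma}\log s .$$
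Put $\sigma_j=A_j(s)|1-e^{ih\omega_j(s)}|$. Then (3.15) and (3.7) imply
$$G_j\ge\frac{\sigma_j^2}{Cs}-CR\quad\text{for damped }j,\qquad G_j\ge-\frac{C\log s}s\sigma_j^2-CR\quad\text{for the other steady }j.$$
By (H4), and because $s^{-2\gamma}\log s$ is small, the positive terms in $\sigma_j^2$ outweigh the negative ones. Thus $\sum_jG_j\ge-CR$. □

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. We say that a function *passes from $f$ to $g$* on $[r,2r]$ if it equals $f(s)^{1-\chi(s/r)}g(s)^{\chi(s/r)}$ there.

**Theorem 3.2.** *Let $m\ge5$, $a_m<a\le1$, $\alpha\in(0,2)$ and $c>0$. There are a Lipschitz convex–concave function $L$ on $\mathbb R^{m+1}\times\mathbb R^m$ with a saddle point, and a sequence satisfying (1.1) for $T_L$ with $e_n\equiv0$, such that*
$$\|x_{n+1}-x_n\|\asymp n^{-a}.$$

**Proof.** Take $p$ from Lemma 2.2(ii). Choose $\gamma\in(0,1/4)$ so small that $b=a-p/2-\gamma$ satisfies
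$$b\ge2p\gamma,\qquad p^{m-1}b\ge\max\{1-a,\ p(a-\tfrac12)\}+4\gamma. \tag{3.16}$$
Take $\varepsilon$ from Proposition 3.1. Put $Q=p^m+3$ and $N_k=N^{p^k}$ for $k\ge0$, where $N$ is large. The constants in the verification of (H1)–(H4) will not depend on $N$.

*Frequencies.* There are numbers $\nu_k$ and positive integers $q_k$, $k\ge1$, with
$$\frac\varepsilon8N_k^{-1/2}\le\nu_k\le\frac\varepsilon4N_k^{-1/2},\qquad\nu_{k+1}=q_k\nu_{k+2}+\nu_{k+m}. \tag{3.17}$$
Indeed, $\nu_{k+2}$ and $\nu_{k+m}$ are much smaller than the length of the interval allowed for $\nu_{k+1}$. So any finite number of the relations can be met by downward induction. Each $q_k$ ranges over a finite set, and compactness gives a solution of all the relations.

*Profiles.* Put $B_k(s)=\nu_k^{-1}s^{-\gamma}(s+N_{k-1})^{\gamma-a}$. For $s\ge1$,
$$(s+N_{k-1})^{-a}\le\nu_kB_k(s)\le s^{-a},\qquad B_k(s)\le CN_{k-1}^{-b},\qquad(\log B_k)'(s)\le-\frac\gamma s. \tag{3.18}$$
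Plane $j$ will carry the rotations with indices $k\equiv j\pmod m$. Let $A_j=B_j$ on $[N,N_j]$. For each $k\ge1$ with $k\equiv j\pmod m$, let $A_j$

- pass from $B_k$ to $s^{-Q}$ on $[N_k,2N_k]$;
- equal $s^{-Q}$ on $[2N_k,64N_k]$;
- pass from $s^{-Q}$ to $B_{k+m}$ on $[64N_k,128N_k]$;
- equal $B_{k+m}$ on $[128N_k,N_{k+m}]$.

Let $\omega_j$ start at $\nu_j$, pass from $\nu_k$ to $\nu_{k+m}$ on $[8N_k,16N_k]$ for each such $k$, and be constant between these intervals.

*Conditions (H1) and (H2).* Wherever $B_k$ is used, we have $s\le2N_k$ and $N_{k-1}\le s^{p^{m-1}}$. So (3.16) and (3.18) give $s^{-Q}\le B_k(s)\le Cs^{-2\gamma}$ there. This yields the bounds on $A_j$ and $\phi_j^{(r)}$ in (H1). The bounds on $\omega_j$ follow from (3.17). If $I(s)$ meets $[8N_k,16N_k]$, it lies in $[2N_k,64N_k]$, which gives (H2). We also have
$$\omega_j(s)A_j(s)\le s^{-a}\qquad\text{for all }j\text{ and }s. \tag{3.19}$$

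*Condition (H3).* Suppose that $s\le s'$ and $\omega_j(s)\ne\omega_j(s')$. Then $s\le16N_k$ and $s'\ge8N_k$ for some $k\equiv j\pmod m$. By (3.18) and (3.16),
$$A_j(s')\le CN_k^{-p^{m-1}b}\le Cs^{-(1-a)-4\gamma}.$$
Since $\omega_j$ is positive and nonincreasing, (H3) follows from (3.19).

*Condition (H4).* A steady index $j$ can fail to be damped only if $s\in[64N_k,128N_k]$ for some $k\equiv j\pmod m$. There $\omega_j=\nu_{k+m}$ and $A_j(s)\le CN_k^{-p^{m-1}b}$. At that time the rotations $k+1$ and $k+2$ occupy two damped planes, with amplitudes $B_{k+1}(s)$ and $B_{k+2}(s)$. By (3.17),
$$|1-e^{ih\nu_{k+m}}|\le|1-e^{ih\nu_{k+1}}|+q_k|1-e^{ih\nu_{k+2}}| .$$
Since $q_k\le\nu_{k+1}/\nu_{k+2}$, estimates (3.18) and (3.16) give
$$\min\Big\{B_{k+1}(s),\frac{B_{k+2}(s)}{q_k}\Big\}\ge\frac{N_{k+1}^{-a}}{C\nu_{k+1}}\ge C^{-1}N_k^{-p(a-1/2)}\ge C^{-1}s^\gamma A_j(s).$$
This proves (H4).

Proposition 3.1 now applies. For $s\in[N_{k-1},N_k]$, the plane carrying rotation $k$ has $\omega_jA_j=\nu_kB_k\ge(2s)^{-a}$. Together with (3.19), (3.5), $a\le1$ and $s_n\asymp n$, this proves the theorem. □

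**Corollary 3.2.** *For all $\alpha\in(0,2)$ and $c>0$, we have $\mathcal E_{2m+1}=\mathcal E'_m=a_m$ when $m\ge5$, and $a_m\le\mathcal E_{2m}\le a_{m-1}$ when $m\ge6$. Consequently,*
$$\mathcal E_d=\frac12+\frac{1+\log(d/2)}d+O\Big(\frac{\log^2d}{d^2}\Big)\qquad(d\to\infty).$$

**Proof.** Adding a coordinate on which the operator is zero shows that $\mathcal E_{d+1}\le\mathcal E_d$. Now combine Theorems 3.1 and 3.2 with Lemma 2.2(i). □

The last result shows that the estimate of Theorem 3.1 cannot be extended to all large indices.

**Theorem 3.3.** *Let $a>1/2$, $\alpha\in(0,2)$ and $c>0$. There are a Lipschitz convex–concave function $L$ on $\mathbb R^2\times\mathbb R$ with a saddle point, and a sequence satisfying (1.1) for $T_L$ with $e_n\equiv0$, such that*
$$\limsup_{n\to\infty}n^a\|x_{n+1}-x_n\|=\infty .$$

**Proof.** Choose $\gamma\in(0,1/4)$ and $p>1$ with $\frac12+2\gamma+3/p<a$, and take $\varepsilon$ from Proposition 3.1. For large $N$ put
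$$N_k=N^{p^k},\qquad\nu_k=\frac\varepsilon4N_k^{-1/2},\qquad B_k(s)=N_{k-1}^{-3}s^{-2\gamma}.$$
We use one plane. Let $A_1=B_1$ on $[N,N_1]$. For $k\ge1$, let $A_1$ pass from $B_k$ to $B_{k+1}$ on $[N_k,2N_k]$ and equal $B_{k+1}$ on $[2N_k,N_{k+1}]$. Let $\omega_1$ start at $\nu_1$, pass from $\nu_k$ to $\nu_{k+1}$ on $[8N_k,16N_k]$, and be constant between these intervals.

Condition (H1) holds as before. We have $A_1(s')\le N_k^{-3}$ for $s'\ge2N_k$, which gives (H2) and (H3). Condition (H4) is vacuous, because $\phi_1'(s)\le-2\gamma/s$ everywhere.

Apply Proposition 3.1, and for each $k\ge1$ choose $n$ with $s_n\in[N_k-2,N_k]$. By (3.5),
$$\|x_{n+1}-x_n\|\ge C^{-1}N_k^{-1/2-2\gamma-3/p}.$$
Since $n$ is comparable to $N_k$, the conclusion follows. □

**Remark 3.1.** The proximal method of multipliers [18] is the proximal point algorithm for the operator of a Lagrangian. Theorem 3.1(B) therefore applies to it, with constant parameters and under (1.2), for a convex program with $m$ scalar constraints and a Kuhn–Tucker pair. The exponent $a_m$ does not depend on the number of primal variables.

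Part (B) also holds for the operator $P^{-1}T_L$ in the inner product $\langle P\cdot,\cdot\rangle$, where $P$ is bounded, self-adjoint and strongly positive. In the proof one replaces the components of $\zeta$ by those of $P\zeta$. By [13], this covers the Chambolle–Pock algorithm [4] with $m$ dual variables, extrapolation parameter one and constant step sizes satisfying its strict step size condition, whenever a saddle point exists.

**Remark 3.2.** We have not determined $\mathcal E_d$ exactly for even $d$ or for $d\le9$, nor $\mathcal E'_m$ for $m\le4$. The behaviour at the endpoint $a=a_m$, and the case of variable parameters $\alpha_n$ and $c_n$, are also not settled here.
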